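\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Xf}{\mathbb{X}_f}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\buol}{\bu^{\mathrm{OL}}}
\newcommand{\uol}{u^{\mathrm{OL}}}
\newcommand{\buex}{\bu^{\mathrm{EX}}}
\newcommand{\uex}{u^{\mathrm{EX}}}
\newcommand{\bufh}{\bu^{\mathrm{FH}}}
\newcommand{\bush}{\bu^{\mathrm{SH}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\intr}{int}

\title{A Short Proof of Stability for Receding-Horizon Linear-Quadratic Dynamic Games}
\author{Claude}
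\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Benenati and Grammatico for constrained linear-quadratic games played in receding horizon with open-loop information. As in their work, the state matrix is invertible, each agent's system is stabilizable and detectable, the terminal cost comes from the stabilizing solution of the coupled Riccati equations, and a shifted solution is selected whenever it solves the next problem. We show that the finite-horizon problem is an infinite-horizon game with constraints on the first $T$ steps only. Hence, if the first selected plan ends in the terminal set, the agents never revise it and the state converges. If the origin is strictly feasible for the agents jointly, the controller is linear near it, which gives stability. No Lyapunov function and no convexity of the constraints are needed. Two scalar examples show that the last two conditions, which make the original statement precise, cannot be omitted.
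\end{abstract}

\section{Introduction}
This note is about steering a constrained linear system to the origin when its inputs belong to different agents, each with its own quadratic cost. In an open-loop Nash equilibrium (OL-NE), every agent's input sequence is a best reply to the sequences of the others \cite{basar}. Without constraints, such equilibria are obtained from coupled, non-symmetric Riccati equations \cite{freiling,monti}. With constraints, one can solve a finite-horizon problem at each time step and apply its first input. Benenati and Grammatico \cite{bg} found a terminal cost for which this scheme reproduces an infinite-horizon OL-NE \cite[Thm.~1]{bg} and makes the origin asymptotically stable \cite[Thm.~2]{bg}. The latter is their main result and the one that we reprove.

The original proof has four stages. It imports the unconstrained equilibrium from \cite{monti}. It identifies the blocks of an augmented Riccati equation through a Stein equation. It shows by Bellman inequalities that shifted solutions are solutions. Finally, it builds a Lyapunov function from the agents' costs and an input/output-to-state stability certificate, after a change of supply rate. We know of no other proof. Among later works, \cite{salizzoni} treats unconstrained games, \cite{patra} relies on a potential function, and \cite{tatarenko} adds a stability filter. The closest is \cite{mohapatra}, which extends finite-horizon solutions to infinite-horizon equilibria under affine constraints, by means of complementarity systems.

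Our proof computes the closed-loop trajectory. Its only external ingredient is the textbook theorem on the linear quadratic regulator (LQR). The contributions are as follows:
\begin{itemize}
\item We show that the finite-horizon problem is \emph{equivalent} to an infinite-horizon game in which the constraints are dropped after $T$ steps (Lemma~\ref{le:equiv}). The shift property then reduces to the principle of optimality (Theorem~\ref{thm:window}).
\item Under the assumptions of \cite{bg}, read as in Remark~\ref{re:reading}, we show that the closed loop is linear after $T$ steps if the first plan ends in the terminal set, and linear from the start near the origin (Theorem~\ref{thm:main}). The second fact follows by taking one step \emph{backwards} in time. Together, they replace the Lyapunov construction.
\item We show by examples that the theorem fails under looser readings of its assumptions (Section~\ref{sec:examples}).
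\end{itemize}

Several ideas are borrowed. The terminal cost and its meaning as an optimal value are due to \cite{bg}. One direction of Lemma~\ref{le:equiv} is essentially the argument for \cite[Thm.~1]{bg}, and deviations are concatenated in \cite[Lemma~2]{bg} as they are here. That tails of open-loop equilibria are equilibria is known as weak time consistency \cite{basar}, and the agreement of predicted and closed-loop trajectories is classical for the constrained LQR \cite{scokaert}. Fact~\ref{fct:riccati} is known \cite{freiling,monti}. Lemma~\ref{le:value}(ii) is the usual sufficiency argument by convexity and summation by parts, see \cite[Sec.~2.2]{salizzoni}, with detectability used as in \cite[Lemma~4]{mohapatra}. We include proofs of both.

\section{Notation and Problem Statement}
\begin{center}
\begin{tabular}{l|l}
\toprule
\textsc{Notation} & \textsc{Definition}\\
\midrule
$\I$ & the agents $\{1,\dots,N\}$\\
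$\row$, $\col$ & horizontal and vertical stacking\\
$\|x\|_M^2$ & $x^\top Mx$\\
$\cS_T^m$ & sequences $v[0],v[1],\dots$ of length $T\le\infty$ in $\R^m$\\
$\bu$, $\bu_{-i}$ & inputs of all agents, and of all agents but $i$\\
$\phi[t|x_0,\bu]$ & state of \eqref{eq:dyn} at time $t$, from $x_0$ under $\bu$\\
\bottomrule
\end{tabular}
\end{center}
The state $x\in\R^n$ evolves according to
\begin{equation}\label{eq:dyn}
x[t+1]=Ax[t]+\sum_{i\in\I}B_iu_i[t].
\end{equation}
Agent $i$ has the stage cost $\ell_i(x,u_i):=\frac12\|x\|_{Q_i}^2+\frac12\|u_i\|_{R_i}^2$ and the objective
\[
J_i^\infty(v|x_0,\bu_{-i}):=\sum_{t=0}^\infty\ell_i\big(\phi[t|x_0,v,\bu_{-i}],v[t]\big)\in[0,\infty].
\]
The constraints are given by a set $\X\subseteq\R^n$ and by set-valued maps $\U_i$ with values in $\R^m$. Neither convexity nor closedness is required. For $T\le\infty$, a sequence $v$ of length at least $T$ is \emph{$T$-feasible} for agent $i$, given $x_0$ and $\bu_{-i}$, if
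\[
v[t]\in\U_i(\bu_{-i}[t]),\qquad \phi[t+1|x_0,v,\bu_{-i}]\in\X\qquad\text{for }0\le t<T.
\]
We call $\bu$ $T$-feasible if each $u_i$ is, and we write
\[
\U:=\{\bu\in\R^{Nm}\mid u_i\in\U_i(\bu_{-i})\ \forall i\in\I\}.
\]

\begin{assumption}\label{as:basic}
(i) The origin is strictly feasible: $0\in\intr(\X)$ and $0\in\intr(\U)$. (ii) For each $i$, $Q_i=C_i^\top C_i$ and $R_i=R_i^\top\succ0$.
\end{assumption}

\section{Open-loop Nash trajectories}
It is convenient to separate the horizon of the constraints from that of the costs.

\begin{definition}\label{def:eq}
Let $T\le\infty$. A sequence $\bu\in\cS_\infty^{Nm}$ is a \emph{$T$-equilibrium} at $x_0$ if it is $T$-feasible and each $u_i$ minimizes $J_i^\infty(\cdot|x_0,\bu_{-i})$ over the $T$-feasible sequences in $\cS_\infty^m$. An \emph{OL-NE trajectory} is an $\infty$-equilibrium.
\end{definition}

\subsection{The unconstrained infinite-horizon case}
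The coupled Riccati equations of the game are
\begin{equation}\label{eq:riccati}
P_i=Q_i+A^\top P_i\bar A,\qquad R_iK_i=-B_i^\top P_i\bar A,\qquad \bar A=A+\sum_{j\in\I}B_jK_j,
\end{equation}
for $i\in\I$. Let $S_i:=B_iR_i^{-1}B_i^\top$. The next two assumptions are those of \cite{bg}.

\begin{assumption}\label{as:sys}
$A$ is invertible and, for each $i$, $(A,B_i)$ is stabilizable and $(A,C_i)$ is detectable.
\end{assumption}

\begin{assumption}\label{as:H}
The matrix
\[
H:=\begin{bmatrix}A+\sum_jS_jA^{-\top}Q_j&\row(-S_jA^{-\top})_{j\in\I}\\ \col(-A^{-\top}Q_j)_{j\in\I}&I_N\otimes A^{-\top}\end{bmatrix}
\]
has exactly $n$ eigenvalues in the open unit disk, and the associated invariant subspace is complementary to $\{0\}\times\R^{Nn}$.
\end{assumption}

\begin{fact}\label{fct:riccati}
Under Assumptions \ref{as:basic}(ii), \ref{as:sys} and \ref{as:H}, the equations \eqref{eq:riccati} have a solution with $\bar A$ Schur and invertible.
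\end{fact}
\begin{proof}
See Appendix~\ref{app:unconstrained}.
\end{proof}

We fix this solution, which is the only use of Assumption~\ref{as:H}. We set $K:=\col(K_i)_{i\in\I}$ and define $\buol(y)\in\cS_\infty^{Nm}$ by $\buol[t|y]:=K\bar A^ty$.

\subsection{The cost-to-go}
We use the following standard result.

\begin{fact}[LQR \cite{kucera,hager}]\label{fct:lqr}
Let $(F,G)$ be stabilizable, $(F,E)$ detectable and $R\succ0$. The equation
\[
\Pi=E^\top E+F^\top\Pi F-F^\top\Pi G(R+G^\top\Pi G)^{-1}G^\top\Pi F
\]
has exactly one solution $\Pi\succcurlyeq0$. Moreover, $\|\xi[0]\|_\Pi^2$ is the minimum, over all input sequences $v$, of $\sum_{t\ge0}(\|E\xi[t]\|^2+\|v[t]\|_R^2)$ subject to $\xi[t+1]=F\xi[t]+Gv[t]$.
\end{fact}

The terminal cost of \cite{bg} is $V_i(x,y):=\frac12\|\col(x,y)\|_{\widehat P_i}^2$, where $\widehat P_i$ is the matrix $\Pi$ of Fact~\ref{fct:lqr} for
\begin{equation}\label{eq:aug}
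F=\begin{bmatrix}A&\sum_{j\ne i}B_jK_j\\0&\bar A\end{bmatrix},\qquad
G=\begin{bmatrix}B_i\\0\end{bmatrix},\qquad E=\begin{bmatrix}C_i&0\end{bmatrix},\qquad R=R_i.
\end{equation}
We never need the entries of $\widehat P_i$.

\begin{lemma}\label{le:value}
Let Assumptions \ref{as:basic}(ii), \ref{as:sys} and \ref{as:H} hold. Then $V_i$ is well defined and, for all $x,y\in\R^n$:
\begin{enumerate}
\item[(i)] $V_i(x,y)=\min_{v\in\cS_\infty^m}J_i^\infty(v|x,\buol_{-i}(y))$;
\item[(ii)] if $x=y$, the minimum is attained at $\uol_i(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:unconstrained}.
\end{proof}

\subsection{Receding-horizon open-loop Nash equilibria}
Fix a finite horizon $T\ge1$. The problem $\mathcal P(x_0)$ of \cite{bg} asks for a $T$-feasible \emph{plan} $\bu\in\cS_T^{Nm}$ such that each $u_i$ minimizes
\[
J_i(v|x_0,\bu):=\sum_{t=0}^{T-1}\ell_i\big(\phi[t|x_0,v,\bu_{-i}],v[t]\big)+V_i\big(\phi[T|x_0,v,\bu_{-i}],\phi[T|x_0,\bu]\big)
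\]
over the $T$-feasible $v\in\cS_T^m$. We say that a plan $\bu$ at $x_0$ \emph{ends} at $y:=\phi[T|x_0,\bu]$. Its \emph{extension} $\buex$ and its \emph{shift} $\bush$ are
\[
\buex:=(\bu[0],\dots,\bu[T-1],Ky,K\bar Ay,\dots),\qquad
\bush:=(\bu[1],\dots,\bu[T-1],Ky).
\]
The following lemma eliminates the terminal cost.

\begin{lemma}\label{le:equiv}
Let Assumptions \ref{as:basic}(ii), \ref{as:sys} and \ref{as:H} hold. A plan $\bu$ solves $\mathcal P(x_0)$ if and only if $\buex$ is a $T$-equilibrium at $x_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:receding}.
\end{proof}

Let $\Xf\subseteq\X$ be any set with $\bar A\Xf\subseteq\Xf$ and $K\Xf\subseteq\U$. The next result contains Theorem~1 and Lemma~2 of \cite{bg}.

\begin{theorem}\label{thm:window}
Let Assumptions \ref{as:basic}(ii), \ref{as:sys} and \ref{as:H} hold, and let $\bu$ solve $\mathcal P(x_0)$ and end in $\Xf$. Then $\buex$ is an OL-NE trajectory at $x_0$. For every $k\ge0$, the window
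\[
\bu^k:=(\buex[k],\dots,\buex[k+T-1])
\]
solves $\mathcal P(\phi[k|x_0,\buex])$ and ends in $\Xf$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:receding}.
\end{proof}

The controller selects a solution $\bufh(x)$ of $\mathcal P(x)$, wherever one exists, and applies its first input $\bufh[0|x]$. The selection rule is that of \cite[Assumption~4]{bg}.

\begin{assumption}\label{as:select}
Whenever $x_0\in\X$, a plan $\bu$ solves $\mathcal P(x_0)$, and $\bush$ solves $\mathcal P(x_1)$ with $x_1=\phi[1|x_0,\bu]$, we have $\bufh(x_1)=\bush$.
\end{assumption}

Define $\mathcal X:=\{x\in\X\mid \bufh(x)\text{ exists and ends in }\Xf\}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:basic}--\ref{as:select} hold, and control \eqref{eq:dyn} by $x\mapsto\bufh[0|x]$.
\begin{enumerate}
\item[(i)] From any $x_0\in\mathcal X$, the closed-loop input is the extension of $\bufh(x_0)$. The constraints hold at all times, the state stays in $\mathcal X$, and $x[t]=\bar A^{t-T}x[T]$ for $t\ge T$.
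\item[(ii)] On a neighborhood of the origin, $\bufh[0|x]=Kx$.
\end{enumerate}
Consequently, the origin is locally exponentially stable, and it is asymptotically stable with region of attraction $\mathcal X$. Assumption~\ref{as:basic}(i) may be replaced by $0\in\intr(\Xf)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:receding}.
\end{proof}

\begin{remark}\label{re:reading}
Theorem~\ref{thm:main} is \cite[Thm.~2]{bg} with three points made precise. Section~\ref{sec:examples} shows that each of them matters.
\begin{enumerate}
\item[(a)] The solution of \eqref{eq:riccati} is the stabilizing one, whose Schur property is used throughout \cite{bg}.
\item[(b)] In \cite{bg}, $\mathcal X$ consists of the states at which \emph{some} solution ends in $\Xf$, and the proof takes that solution to be the selected one. We have written this into the definition of $\mathcal X$.
\item[(c)] In \cite{bg}, strict feasibility of the inputs is written as $0\in\intr(\U_i(0))$ for each $i$. This is equivalent to $0\in\intr(\U)$ if the constraints are uncoupled. The same holds if they are the sections of a shared convex set, since the convex hull of balls around $0$ in the $N$ coordinate blocks is a neighborhood of $0$. The distinction is irrelevant if $0\in\intr(\Xf)$. For arbitrary maps $\U_i$ and sets $\Xf$, the agent-wise condition is too weak.
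\end{enumerate}
\end{remark}

\begin{remark}\label{re:warm}
As in \cite{bg}, Assumption~\ref{as:select} ranges over all solutions of $\mathcal P(x_0)$. It is automatic if solutions are unique. Part (i) uses only \emph{warm starting}, that is, the same rule for the plan selected at the previous time step. With warm starting alone, the proof also gives stability, provided that near the origin the first plan consists of the first $T$ entries of $\buol(x_0)$.
\end{remark}

\section{Examples}\label{sec:examples}
Let $N=2$, $n=m=T=1$, $\X=\R$ and
\[
A=\tfrac34,\qquad B_i=R_i=1,\qquad Q_i=\tfrac{13}{16}.
\]
The eigenvalues of $H$ are $\frac14,\frac43,4$, and $\col(1,1,1)$ is an eigenvector for $\frac14$. Thus Assumptions \ref{as:sys} and \ref{as:H} hold, with $P_i=1$, $K_i=-\frac14$ and $\bar A=\frac14$. The equations \eqref{eq:riccati} are also solved by $P_i=-\frac{13}{32}$, $K_i=\frac{13}{8}$, $\bar A=4$, which explains Remark~\ref{re:reading}(a).

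Since $T=1$, the only shifted plan that can occur at a state $x$ is $Kx$. By Lemmas \ref{le:value} and \ref{le:equiv}, it solves $\mathcal P(x)$ exactly when it is feasible. Hence Assumption~\ref{as:select} holds for every selection that picks $Kx$ whenever $Kx\in\U$.

\subsection{The choice of the first plan}
Take the shared convex set $\U=\{\bu\mid |2u_1-u_2|\le1,\ |2u_2-u_1|\le1\}$, with sections $\U_i$, and let $\Xf=[-4,4]=\{x\mid Kx\in\U\}$. Since $\U_i(\pm1)=\{\pm1\}$, both $(1,1)$ and $(-1,-1)$ solve $\mathcal P(x)$ for every $x$.

Select $Kx$ on $\Xf$ and $(1,1)$ elsewhere, so that Assumptions \ref{as:basic}--\ref{as:select} hold. At $x_0=8$, the solution $(-1,-1)$ ends at $4\in\Xf$, but the selected solution keeps the state at $8$ forever. Thus, the mere existence of a solution that ends in $\Xf$ does not give convergence.

If only warm starting is required, the agents may begin at $x_0=0$ with $(1,1)$, which ends at $2\in\Xf$, and use shifted plans afterwards. The state converges, but the origin is not stable. Thus, the proviso in Remark~\ref{re:warm} cannot be omitted.

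\subsection{Agent-wise strict feasibility}
Let $\U_i(s)=\R$ for $s\le0$ and $\U_i(s)=\{1\}$ for $s>0$, and take $\Xf=[0,\infty)$. Then $0\in\intr(\U_i(0))$, and $(1,1)$ solves every $\mathcal P(x)$. Select $Kx$ for $x\ge0$ and $(1,1)$ for $x<0$. Assumption~\ref{as:select} holds, because $Kx$ is feasible only for $x\ge0$ and for $x=-4$, where it equals $(1,1)$. Every $x\in(-1,0)$ is sent to $\frac34x+2>1$, and so belongs to $\mathcal X$. Hence the origin is not stable, even relative to $\mathcal X$.

\section{Conclusion}
The terminal cost of \cite{bg} turns the finite-horizon problem into an infinite-horizon game with $T$ constrained steps. Under the assumptions of Theorem~\ref{thm:main}, a plan that ends in the terminal set is never revised, the controller is linear near the origin, and stability is inherited from the Schur matrix $\bar A$. The argument gives no information on initial states outside $\mathcal X$ and away from the origin, nor on closed-loop Nash equilibria.

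\appendices
\section{Proofs for the unconstrained game}\label{app:unconstrained}

\begin{proof}[Proof of Fact~\ref{fct:riccati}]
By Assumption~\ref{as:H}, the stable subspace is the range of a matrix $Z=\col(I,P_1,\dots,P_N)$, and $HZ=Z\bar A$ for some Schur matrix $\bar A$. The lower block rows read $A^{-\top}(P_i-Q_i)=P_i\bar A$, and the first one then reads $\bar A=A-\sum_jS_jP_j\bar A$. This is \eqref{eq:riccati} with $K_i:=-R_i^{-1}B_i^\top P_i\bar A$. Since $(I+\sum_jS_jP_j)\bar A=A$, the matrix $\bar A$ is invertible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:value}]
Choose $M$ and $L$ such that $A+B_iM$ and $A+LC_i$ are Schur.

(i) For the data \eqref{eq:aug}, the matrices $F+G\row(M,0)$ and $F+\col(L,0)E$ are block triangular with Schur diagonal blocks, so Fact~\ref{fct:lqr} applies. From $\xi[0]=\col(x,y)$, the state is $\xi[t]=\col(\phi[t|x,v,\buol_{-i}(y)],\bar A^ty)$. The LQR cost is therefore $2J_i^\infty(v|x,\buol_{-i}(y))$.

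(ii) Write $x[t]=\bar A^ty$ and $u[t]=K_ix[t]$; this trajectory has finite cost. Let $u+w$ be another input of agent $i$ with finite cost, and let $x+z$ be the resulting state, so that $z[0]=0$ and $z[t+1]=Az[t]+B_iw[t]$. By the convexity of $\ell_i$ and then by \eqref{eq:riccati},
\begin{align*}
\ell_i(x[t]+z[t],u[t]+w[t])-\ell_i(x[t],u[t])
&\ge z[t]^\top Q_ix[t]+w[t]^\top R_iu[t]\\
&=z[t]^\top P_ix[t]-z[t+1]^\top P_ix[t+1].
\end{align*}
Summed over $0\le t<\tau$, the right-hand side is $-z[\tau]^\top P_ix[\tau]$. Both costs are finite, so $w[t]\to0$ and $C_iz[t]\to0$. Hence
\[
z[t+1]=(A+LC_i)z[t]+\big(B_iw[t]-LC_iz[t]\big)
\]
is a Schur system with vanishing input, and $z[t]\to0$. Letting $\tau\to\infty$ shows that $u+w$ costs at least as much as $u$.
\end{proof}

\section{Proofs for the receding-horizon game}\label{app:receding}

\begin{proof}[Proof of Lemma~\ref{le:equiv}]
Let $\bu$ end at $y$. From time $T$ on, $\buex$ is $\buol(y)$. By Lemma~\ref{le:value}(i), for each $v\in\cS_T^m$, the number $J_i(v|x_0,\bu)$ is the minimum of $J_i^\infty(\cdot|x_0,\buex_{-i})$ over all infinite sequences that begin with $v$. By Lemma~\ref{le:value}(ii), for $v=u_i$ this minimum is attained at $\uex_i$. Since $T$-feasibility depends only on the first $T$ entries, $u_i$ is optimal in $\mathcal P(x_0)$ exactly when $\uex_i$ is optimal in Definition~\ref{def:eq}.
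\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $x[t]:=\phi[t|x_0,\buex]$. For $t\ge T$ we have $x[t]\in\Xf$ and $\buex[t]=Kx[t]$, so $\buex$ is $\infty$-feasible and has finite costs. It is a $T$-equilibrium by Lemma~\ref{le:equiv}. As $\infty$-feasible deviations are $T$-feasible, it is an OL-NE trajectory.

The tail of $\buex$ from time $k$ is a $T$-equilibrium at $x[k]$. Indeed, it is feasible, and a cheaper $T$-feasible deviation of agent $i$ at $x[k]$, preceded by $\uex_i[0],\dots,\uex_i[k-1]$, would be a cheaper $T$-feasible deviation at $x_0$. This tail is the extension of $\bu^k$, which ends at $x[k+T]\in\Xf$. By Lemma~\ref{le:equiv}, $\bu^k$ solves $\mathcal P(x[k])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:window} to $\bu=\bufh(x_0)$. All windows are solutions that end in $\Xf$, and $\bu^{k+1}$ is the shift of $\bu^k$. By Assumption~\ref{as:select} and induction, $\bu^k$ is selected at time $k$. The closed-loop input is therefore $\buex$, and (i) follows.

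(ii) Let $\bu^{\mathrm{lin}}(y)$ consist of the first $T$ entries of $\buol(y)$; its extension is $\buol(y)$. By Assumption~\ref{as:basic}(i), or by $0\in\intr(\Xf)$, all small $y$ lie in $\X$ and make $\buol(y)$ $T$-feasible. For such $y$, $\buol(y)$ is a $T$-equilibrium by Lemma~\ref{le:value}(ii), so $\bu^{\mathrm{lin}}(y)$ solves $\mathcal P(y)$ by Lemma~\ref{le:equiv}. If $x$ is small, this applies both to $y=x$ and to $y=\bar A^{-1}x$. The plan $\bu^{\mathrm{lin}}(\bar A^{-1}x)$ leads to $x$ in one step, and its shift is $\bu^{\mathrm{lin}}(x)$. Assumption~\ref{as:select} then gives $\bufh(x)=\bu^{\mathrm{lin}}(x)$, whose first entry is $Kx$.

Since $\bar A$ is Schur, (ii) gives local exponential stability, and (i) gives $x[t]\to0$ from every $x_0\in\mathcal X$.
\end{proof}

\end{document}
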